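# THE EXISTENCE AND UNIQUENESS THEOREM FOR THE LINEAR MODEL OF SIMPLE LEARNING: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In a simple learning experiment, a subject and an experimenter take turns. The subject chooses a response, the experimenter answers with a reinforcing event, and this event alters the subject's response probabilities for the next trial. Estes and Suppes [6] (see also [7]) axiomatized the case in which the alteration is linear. Their fundamental result, Theorem 4.7 of [6], says that the learning parameter, the initial response probabilities and an arbitrary reinforcement schedule determine exactly one probability measure on the infinite sequences of trials.

Their proof assigns probabilities to cylinder sets and shows by induction that the assignment is well defined. It then checks finite additivity, obtains continuity from compactness, and appeals to the measure extension theorem. The shorter arguments known to us also quote a theorem that supplies the measure: that of Ionescu Tulcea [8], the existence of Lebesgue measure (as in [3]), or Carathéodory's theorem (as in [2], [5]).

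The proof given here quotes no theorem of measure theory or topology. We write down the probability of every event by one formula, prove three inequalities for it, and deduce existence and uniqueness from them. We also verify that the measure has the required conditional probabilities, a step omitted in [6].

The individual devices are old. The covering formula and the test for measurability go back to Lebesgue and Carathéodory. The passage from strong subadditivity to a measure follows Neveu [9] and Ash [1]. Strong subadditivity for covers by dyadic cubes is known from work on Hausdorff content (Yang and Yuan [11]; see [4], Proposition 2.10). The construction of an uncovered sequence is in substance Ville's [10]. Uniqueness by domination is standard, and appears in Badger [2], the closest recent treatment. What we contribute is the arrangement: strong subadditivity can be proved before any measure is available, and the usual preliminary stages are then unnecessary.

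One clause of the theorem is worded too narrowly in [6], and with that wording uniqueness is false. We state the clause as it is used in Lemma 4.6 and in the construction of [6]. Our existence assertion includes the printed one. Section 5 gives the counterexample and compares the various proofs.

## 2. Primitive and Defined Notions.

Fix a positive integer $r$. The letter $j$ ranges over the responses $1,\ldots,r$, and $k$ over the reinforcing events $0,1,\ldots,r$, where $0$ means no reinforcement. The *$r$-response space* $X$ consists of all sequences

$$x=\langle j_1,k_1,j_2,k_2,\ldots\rangle .$$

The events $j_n=j$ and $k_n=k$ are written $A_{j,n}$ and $E_{k,n}$. The complement of $B\subseteq X$ is $\tilde B$.

Subject and experimenter can be treated alike if we allow a record of the experiment to stop in the middle of a trial.

**Definition 2.1.** *A history is a finite initial segment, of even or odd length, of a member of $X$. The set of sequences beginning with the history $w$ is $[w]$.*

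There are countably many histories. The empty one is $\Lambda$, so that $[\Lambda]=X$. We write $wa$ for $w$ followed by one more term $a$, which is a response if $w$ has even length and a reinforcing event otherwise.

If $w$ consists of the first $2n$ terms of $x$, we also write $[x]_n$ for $[w]$. An *$n$-cylinder set* is a union of sets $[x]_n$. The smallest Borel field ($\sigma$-field) containing all cylinder sets, or equivalently all sets $[w]$, is $\mathcal B(X)$. Probability measures are countably additive.

Histories of odd length describe what the experimenter knows when choosing a reinforcement.

**Definition 2.2.** *$\Xi(n)$ is the partition of $X$ into the sets $[w]$ with $w$ of length $2n-1$, that is, into the sets $[x]_{n-1}\cap A_{j,n}$. An experimenter's partition at trial $n$ is a partition $H(n)$ of $X$ into unions of members of $\Xi(n)$.*

## 3. Axioms.

Let $0<\theta<1$, and let $e_1,\ldots,e_r$ be the unit coordinate vectors of $\mathbb R^r$. The effect of event $k$ on a vector $p$ of response probabilities is given by

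$$L_0\,p=p,\qquad L_k\,p=(1-\theta)p+\theta e_k\quad(k\neq0).$$

Each $L_k$ carries probability vectors to probability vectors.

For a probability measure $P$ on $\mathcal B(X)$ with $P([x]_{n-1})>0$, let $p_{x,n}$ be the vector with components $p_{xj,n}=P(A_{j,n}\mid[x]_{n-1})$.

**Definition 3.1.** *$\langle X,P,\theta\rangle$ is a linear model for simple learning if, and only if,*

$$p_{x,n+1}=L_k\,p_{x,n}\qquad\text{whenever } x\in E_{k,n}\text{ and }P([x]_n)>0 .$$

In the $j$th component, the cases $k=j$, $k\notin\{0,j\}$ and $k=0$ are Axioms 1, 2 and 3 of [6].

## 4. The General Theorem.

Throughout this section the following data are fixed but arbitrary:

- a number $\theta$ in $(0,1)$;
- a probability vector $q=\langle q_{1,1},\ldots,q_{r,1}\rangle$;
- for each $n$, an experimenter's partition $H(n)$;
- for each $n$ and $\eta\in H(n)$, numbers $\gamma_{\eta k,n}\ge0$ with $\sum_k\gamma_{\eta k,n}=1$.

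We first name the properties the measure is to have.

**Definition 4.1.** *A probability measure $P$ on $\mathcal B(X)$ fits the data if, and only if,*

(i) *$\langle X,P,\theta\rangle$ is a linear model for simple learning;*

(ii) *$P(A_{j,1})=q_{j,1}$;*

(iii) *$P(E_{k,n}\mid\eta)=\gamma_{\eta k,n}$ whenever $\eta\in H(n)$ and $P(\eta)>0$;*

(iv) *$P(E_{k,n}\mid W)=P(E_{k,n}\mid\eta)$ whenever $W$ is a union of members of $\Xi(n)$, $W\subseteq\eta\in H(n)$, and $P(W)>0$.*

The data prescribe a chance $t(w,a)$ that the history $w$ is followed by $a$. For histories of even length, define the vectors $t(w,\cdot)$ recursively by

$$t(\Lambda,\cdot)=q,\qquad t(wjk,\cdot)=L_k\,t(w,\cdot).$$

For $w$ of length $2n-1$, put $t(w,k)=\gamma_{\eta k,n}$, where $\eta$ is the member of $H(n)$ containing $[w]$. Multiplying these chances gives the *weight* of a history:

$$m(\Lambda)=1,\qquad m(wa)=m(w)\,t(w,a).$$

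Since every $t(w,\cdot)$ is a probability vector, the weights are non-negative and

$$\sum_a m(wa)=m(w).\tag{$*$}$$

In particular, the histories of any one length have total weight $1$.

The first lemma reduces the four conditions to one.

**Lemma 4.2.** *A probability measure $P$ on $\mathcal B(X)$ fits the data if, and only if, $P([w])=m(w)$ for every history $w$.*

**Proof:** By the recursion for $m$, the second condition says that $P([wa])=P([w])\,t(w,a)$ for all $w$ and $a$. This equation is automatic when $P([w])=0$, so the condition is equivalent to

$$P([wa]\mid[w])=t(w,a)\qquad\text{whenever }P([w])>0.\tag{1}$$

For $w$ of length $2n-2$, (1) says that $p_{x,n}=t(w,\cdot)$ for $x\in[w]$. Conditions (ii) and (i) say that, for as long as the history has positive probability, the vectors $p_{x,n}$ have the initial value and obey the recursion that define $t(w,\cdot)$. Thus (1) for even lengths is equivalent to (i) and (ii).

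For $w$ of length $2n-1$, with $[w]\subseteq\eta\in H(n)$, (1) says that $P(E_{k,n}\mid[w])=\gamma_{\eta k,n}$. This follows from (iii) and (iv) with $W=[w]$. Conversely, multiply it by $P([w])$ and sum over the members of $\Xi(n)$ of positive probability contained in $W$. We obtain $P(E_{k,n}\mid W)=\gamma_{\eta k,n}$ for every $W$ in (iv), including $W=\eta$. Thus (1) for odd lengths is equivalent to (iii) and (iv). Q.E.D.

We now give the formula for the measure. Intuitively, the probability of an event is the least total weight needed to cover it with histories.

**Definition 4.3.** *A set $U$ of histories covers $B\subseteq X$ if, and only if, every $x\in B$ has an initial segment in $U$. Writing $m(U)=\sum_{u\in U}m(u)$, we put*

$$P^*(B)=\inf\{m(U):U\text{ covers }B\}.$$

Plainly $P^*$ is monotone, $P^*(\emptyset)=0$, and $0\le P^*\le1$.

**Lemma 4.4.** *For arbitrary subsets of $X$,*

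(a) $P^*(\bigcup_i B_i)\le\sum_i P^*(B_i)$ *for finite or countable unions;*

(b) $P^*(B)+P^*(\tilde B)\ge1$;

(c) $P^*(B\cup C)+P^*(B\cap C)\le P^*(B)+P^*(C)$.

**Proof:** For (a), let $\varepsilon>0$ and choose for each $i\geq 1$ a cover of $B_i$ of weight at most $P^*(B_i)+\varepsilon2^{-i}$. The union of these covers is a cover of $\bigcup_iB_i$ of weight at most $\sum_iP^*(B_i)+\varepsilon$.

For (b), it suffices by (a) to show that a set $U$ with $m(U)<1$ does not cover $X$. Let $s(w)$ be the total weight of the members of $U$ that begin with $w$, and call $w$ *deficient* if $s(w)<m(w)$. Then $\Lambda$ is deficient, and no member of $U$ is. If $w$ is deficient, so is some $wa$, because by $(*)$

$$\sum_a s(wa)\le s(w)<m(w)=\sum_a m(wa).$$

Starting from $\Lambda$ and always appending the least such $a$, we obtain a sequence with no initial segment in $U$.

For (c), let $U$ cover $B$ and $V$ cover $C$. Let $M$ consist of the members of $U\cup V$ that have no proper initial segment in $U\cup V$. Let $N$ consist of the other members of $U\cup V$, together with those of $U\cap V$. Then

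$$m(M)+m(N)\le m(U\cup V)+m(U\cap V)=m(U)+m(V).$$

If $x\in B\cup C$, its shortest initial segment in $U\cup V$ lies in $M$. If $x\in B\cap C$, it has initial segments $u\in U$ and $v\in V$. Either $u=v\in U\cap V$, or the longer of the two is not in $M$; in both cases $x$ has an initial segment in $N$. So $M$ covers $B\cup C$ and $N$ covers $B\cap C$. Taking infima over $U$ and $V$ gives (c). Q.E.D.

The theorem of Estes and Suppes now follows, with an explicit description of the measure.

**Theorem 4.5.** *Exactly one probability measure on $\mathcal B(X)$ fits the data. It is the restriction of $P^*$ to $\mathcal B(X)$.*

**Proof:** Let $\mathcal G$ be the family of sets $B$ with $P^*(B)+P^*(\tilde B)=1$. It is closed under complements, and by (b),

$$\text{if }P^*(B)\le c\text{ and }P^*(\tilde B)\le1-c,\text{ then }B\in\mathcal G\text{ and }P^*(B)=c.\tag{1}$$

The set $[w]$ is covered by $w$ alone, and its complement by the other histories of the same length. Hence (1) gives

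$$[w]\in\mathcal G,\qquad P^*([w])=m(w).\tag{2}$$

Next let $B,C\in\mathcal G$. Adding (c) for $B,C$ to (c) for $\tilde B,\tilde C$, we get

$$\big[P^*(B\cup C)+P^*(\tilde B\cap\tilde C)\big]+\big[P^*(B\cap C)+P^*(\tilde B\cup\tilde C)\big]\le2 .$$

By (b), each bracket is at least $1$. So each equals $1$, and both instances of (c) are equalities. Thus $\mathcal G$ is a field on which $P^*$ is finitely additive.

Now let $B$ be the union of disjoint sets $B_1,B_2,\ldots$ in $\mathcal G$, and put $c=\sum_iP^*(B_i)$. By (a), $P^*(B)\le c$. By monotonicity and finite additivity,

$$P^*(\tilde B)\le1-\sum_{i\le n}P^*(B_i)\qquad\text{for every }n,$$

so $P^*(\tilde B)\le1-c$. By (1), $B\in\mathcal G$ and $P^*(B)=c$. Every countable union of members of a field can be written as a disjoint one, so $\mathcal G$ is a Borel field and $P^*$ is countably additive on it.

By (2), $\mathcal G$ contains $\mathcal B(X)$ and $P^*(X)=1$. By (2) and Lemma 4.2, the restriction of $P^*$ to $\mathcal B(X)$ fits the data.

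Finally, suppose $P$ fits the data and $B\in\mathcal B(X)$. For every cover $U$ of $B$, Lemma 4.2 gives

$$P(B)\le\sum_{u\in U}P([u])=m(U).$$

Hence $P(B)\le P^*(B)$. The same inequality for $\tilde B$ gives $P(B)\ge P^*(B)$. Q.E.D.

## 5. Some Remarks on the Statement and the Proof.

**The conditioning sets.** The proviso $P(\eta)>0$ in (iii) merely ensures that the conditional probability is a number. The wording of (iv) is more important. In [6], $W$ ranges only over $(n-1)$-cylinder sets. Each of these is a union of members of $\Xi(n)$, so our measure satisfies the printed condition. But these sets say nothing about the response on trial $n$, and they do not suffice for uniqueness.

**Theorem 5.1.** *If $W$ in* (iv) *is restricted to $(n-1)$-cylinder sets, there are data for which two different measures satisfy* (i)–(iv).

**Proof:** Take $r=2$, any $\theta$, and $q=\langle\frac12,\frac12\rangle$. On every trial let $H(n)=\{A_{1,n},A_{2,n}\}$ and $\gamma_{\eta1,n}=\gamma_{\eta2,n}=\frac12$. No non-empty $(n-1)$-cylinder set lies within a member of $H(n)$, so the restricted condition (iv) is vacuous.

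Let $P$ be the measure given by Theorem 4.5. Let $P'$ be the measure it gives when the schedule is changed on trial 2 only, so that the second reinforcement copies the first response. (The partition on that trial is then $\{A_{1,1},A_{2,1}\}$.) For the original data, $P'$ satisfies (i) and (ii), and it satisfies (iii) for $n\ne2$. For $j,k\in\{1,2\}$,

$$P'(E_{k,2}\cap A_{j,2})=P'(A_{k,1}\cap A_{j,2})=\tfrac14\big[(L_1q)_j+(L_2q)_j\big]=\tfrac14 .$$

Hence $P'(E_{k,2}\mid A_{j,2})=\frac12$, which is (iii) for $n=2$. Yet $A_{1,1}\cap E_{2,2}$ has probability $\frac14$ under $P$ and $0$ under $P'$. Q.E.D.

**Comparison with other proofs.** After Lemma 4.2, one could finish by citing the theorem of Ionescu Tulcea [8] or Kolmogorov's extension theorem. Each contains what remains to be proved as a special case. Even Chin's simplified proof [5] of the latter uses the field of cylinder sets, compactness and Carathéodory's extension theorem, as [6] does.

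One could instead subdivide the unit interval repeatedly according to the weights and transport Lebesgue measure to $X$, as Billingsley does for Markov chains ([3], Section 8). This requires a separate uniqueness theorem. It also assumes a substantial instance of the result: by binary expansion, Lebesgue measure is the case $r=1$, $\gamma_{\eta0,n}=\gamma_{\eta1,n}=\frac12$ of Theorem 4.5.

Badger [2] starts from the same covering formula as we do, and already dispenses with premeasures on fields and with monotone class arguments. His method, which is designed for much more general spaces, reduces countable covers to finite ones by compactness, checks finite subadditivity, verifies Carathéodory's splitting criterion, and quotes Carathéodory's theorem.

In the present proof, the single path in (b) replaces compactness and the analysis of finite covers. The sorting of two covers in (c) makes the splitting criterion unnecessary. Finite additivity, which [1], [6] and [9] need on a field before the extension begins, comes out of the same line that shows $\mathcal G$ to be a field.
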